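# Classification under Sampling Noise: Eigentasks and the Resolvable VC Dimension of Physical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigentasks of a noisy physical system are defined through regression, but they are often used to build classifiers. We ask whether their number tells us how many inputs the system can classify in every possible way. Consider a linear readout of $S$-shot features with finite second moments, and call a label *resolved* if the mean output has the correct sign and exceeds its own standard deviation. Let $\mathrm{VC}(S)$ be the largest number of inputs on which every labeling can be resolved. Let $K^*(S)$ be the number of eigentasks with noise-to-signal eigenvalue below $S$, maximized over input distributions. We prove that, for $0<\epsilon<1$,

$$\lfloor(1-\epsilon)K^*(\epsilon^2S/16)\rfloor\le \mathrm{VC}(S)\le K^*(36S/\epsilon^2)/(1-\epsilon).$$

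The constants depend neither on the number of features nor on how the noise varies with the input. The order $\epsilon^{-2}$ in the upper bound is optimal, already for projective quantum measurements. For readout noise of bounded kurtosis, the comparison extends to classification with a small prescribed error probability. Without a tail condition, that extension fails. We also obtain two-sided bounds on the worst-case generalization error of a learner that knows the device.

## I. Introduction

A physical system that responds differently to different stimuli can be used to sort them. One measures a set of features, forms a weighted sum, and reads off its sign. Without noise, a single number governs this procedure: the dimension of the span of the features. It is the largest information processing capacity available for regression [1]. It is also the largest number of inputs that can be labeled arbitrarily, which is the Vapnik–Chervonenkis (VC) dimension of the readout [2].

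In an experiment, features are estimated from finitely many shots. Hu *et al.* [3] determined what then becomes of the regression capacity. They identified orthogonal functions, the eigentasks, ordered by noise-to-signal eigenvalues $\beta_k^2$, and expressed the resolvable expressive capacity (REC) in terms of these eigenvalues. On a superconducting processor, they observed that classification worked best when roughly the eigentasks with $\beta_k^2<S$ were retained. Eigentask truncation has since been used in other quantum and optical classifiers [4, 5].

This raises the question that we answer here: *does the number of resolvable eigentasks still count the inputs that a system can label arbitrarily?*

There is reason to doubt it. Eigentasks see only the noise averaged over inputs, whereas a classifier must overcome the noise at each input separately. A classifier may also use very different output magnitudes at different inputs, and it may rearrange those magnitudes for every labeling. We show that the correspondence nevertheless survives, provided the input distribution is optimized. Each quantity bounds the other up to a fraction $\epsilon$, after a rescaling of shots that depends only on $\epsilon$.

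Several earlier results come close to this question. Polloreno [6] connected the capacity lost to noise with the fat-shattering dimension of a reservoir's output probabilities. Aslyamov and Esposito [7] gave upper bounds on the labelings that stochastic classifiers attain at a prescribed margin. For a fixed norm on the weights and a common margin, shattering has been related to convex geometry and Gram spectra [8, 9]. Here every input carries its own seminorm, and no margin is prescribed.

For $n$ inputs, $n$ features and rank-one covariances, our problem is one of robust nonsingularity, and the input distribution acts as a diagonal scaling [10, 11]. In that case Rump's inequality [11] controls the largest $\beta_k^2$ at the cost of a factor $O(n^2)$ in shots. Zhang [12] recently applied plank theorems in the same setting. We control all but a fraction of the spectrum at a cost independent of $n$, for arbitrary covariances and any number of features. We know of no earlier two-sided comparison in this generality.

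Section II states the general results. Section III examines them for quantum measurements, and Sec. IV derives a consequence for generalization. Section V discusses what remains open. The general proofs are in the appendices.

## II. Theoretical Analysis

### A. Sampling Noise in Classification with Physical Systems

We use the model of Ref. [3]. An input $u$ produces $K$ real single-shot features with mean $x(u)$ and finite covariance matrix $\Sigma(u)$. Their average $\bar X(u)$ over $S$ independent shots has covariance $\Sigma(u)/S$. A bias can be included as a noiseless constant feature. In statements involving only these two moments, $S$ may be any positive real number.

For an input distribution $p$, put

$$G=\mathbb E_u[xx^T],\qquad V=\mathbb E_u[\Sigma].$$

We allow every $p$ for which these expectations are finite. Diagonalize the two quadratic forms simultaneously, discarding their common kernel. The resulting basis $r_k$ defines

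$$\beta_k^2=\frac{r_k^TVr_k}{r_k^TGr_k}\in[0,\infty].$$

Exactly $\operatorname{rank}G$ of these numbers are finite, and the corresponding functions $r_k^Tx(u)$ are the eigentasks. The capacity for a function $f$ is

$$C[f]=1-\min_w\frac{\mathbb E_u[(f-w^Tx)^2]+w^TVw/S}{\mathbb E_u[f^2]}. \tag{1}$$

Minimizing in the basis $r_k$ and summing over an orthogonal basis of $L^2(p)$ gives the REC [3],

$$C_T(S;p)=\sum_k\frac1{1+\beta_k^2/S}. \tag{2}$$

We write the eigentask cutoff as a count, and then optimize it:

$$K_c(S;p)=\#\{k:\beta_k^2<S\},\qquad K^*(S)=\max_pK_c(S;p). \tag{3}$$

Equivalently, $K_c(S;p)$ is the largest dimension of a subspace on which $SG-V$ is positive definite.

For classification, we say that weights $w$ **resolve** the label $z\in\{\pm1\}$ at input $u$ with $S$ shots if

$$z\,w^Tx(u)>\sqrt{w^T\Sigma(u)w/S}. \tag{4}$$

Constraints of this form are standard in robust classification [13]. Requiring $t$ standard deviations amounts to replacing $S$ by $S/t^2$.

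A set of inputs is **shattered** with $S$ shots if, for each labeling of the set, some $w$ resolves all the labels. The **resolvable VC dimension** $\mathrm{VC}(S)$ is the largest size of such a set. Both $\mathrm{VC}(S)$ and $K^*(S)$ are nondecreasing in $S$.

### B. Resolvable VC Dimension and Eigentasks

Our main result requires no assumptions beyond those of Sec. II A.

**Theorem 1.** *For every system, every $S>0$ and every $0<\epsilon<1$,*

$$\big\lfloor(1-\epsilon)\,K^*(\epsilon^2S/16)\big\rfloor\;\le\;\mathrm{VC}(S)\;\le\;\frac{K^*(36S/\epsilon^2)}{1-\epsilon}. \tag{5}$$

It combines two more precise statements. The first, proved in Appendix B, turns an eigentask spectrum into a guarantee for classification.

**Theorem 2.** *Suppose $K_c(S;p)\ge m$ for some $p$, and let $1\le n<m$ be integers. Then some set of $n$ inputs is shattered with*

$$S'=\left(\frac{\sqrt m+\sqrt n}{\sqrt m-\sqrt n}\right)^2S$$

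*shots.*

The second, proved in Appendix C, goes in the opposite direction. Its hypothesis supplies $2^n$ unrelated classifiers. Its conclusion supplies a single distribution under which the indicator of every input can be approximated accurately.

**Theorem 3.** *Suppose $u_1,\dots,u_n$ are shattered with $S$ shots. Let $0<\eta<1$ and $S'=9S/\eta^2$. There is a distribution $p$ on these inputs, with all weights positive, such that at $S'$ shots*

$$C[\mathbf 1_{u_i}]>1-\eta\qquad\text{for every }i.$$

*Consequently, $C_T(S';p)>(1-\eta)n$ and $K_c(S';p)>(1-2\eta)n$.*

The upper bound in Eq. (5) is the case $\eta=\epsilon/2$. For the lower bound, take $m=K^*(\epsilon^2S/16)$ and $n=\lfloor(1-\epsilon)m\rfloor$, which we may assume is positive. With $s=\sqrt{n/m}$, the factor in Theorem 2 is $(1+s)^4/(1-s^2)^2\le16/\epsilon^2$.

There is also a bound with no rescaling of shots. Equation (2) gives $C_T(tS;p)\le t\,C_T(S;p)$ for $t\ge1$. Taking $\eta=2/3$ in Theorem 3 therefore yields

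$$\mathrm{VC}(S)\le 61\,\sup_p C_T(S;p). \tag{6}$$

Section III B shows that Eq. (6) has no converse.

### C. Resolvable VC Dimension in Practice: Error Probabilities

An experiment usually reports an error rate. For integer $S$ and $0<\delta<1$, define $\mathrm{VC}_\delta(S)$ as above, but with Eq. (4) replaced by

$$\Pr[z\,w^T\bar X(u)\le0]\le\delta.$$

We say that the readout has *kurtosis at most $\kappa$* if, for all $w$ and $u$, the fourth central moment of $w^T\bar X(u)$ is at most $\kappa$ times its squared variance.

**Proposition 4.** *Every system satisfies $\mathrm{VC}(\delta S)\le\mathrm{VC}_\delta(S)$. If the $S$-shot readout has kurtosis at most $\kappa$, and $\delta<1/(16\kappa)$, then also*

$$\mathrm{VC}_\delta(S)\le \mathrm{VC}(16\kappa S).$$

*One may take $\kappa=3$ for Gaussian noise. One may take $\kappa=4$ for multinomial or independent Poisson sampling, provided every nonzero $x_k(u)$ is at least $1/S$.*

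The proof is in Appendix D. Under these hypotheses, Theorem 1 bounds $\mathrm{VC}_\delta$ from both sides.

### D. Example: Classical Systems with Gaussian Noise

The optimization over $p$ is essential. Take $n$ inputs with

$$x(u_i)=e_i,\qquad \Sigma(u_i)=M\sum_{j<i}e_je_j^T,$$

where $M>0$. They are shattered for every $S>0$: give $w_i$ the required sign, and recursively choose $w_i^2>(M/S)\sum_{j<i}w_j^2$. Under the uniform distribution, however, the eigenvalues are $M(n-j)$ for $1\le j\le n$. Only one eigentask is then resolvable when $S\le M$.

Some rescaling of shots is also necessary in the lower bound. Take $m+1$ inputs and features, with $\Sigma=I$ and $x(u_i)=\sqrt{m+1}\,\Pi e_i$, where $\Pi$ projects onto the vectors whose entries sum to zero. The uniform distribution gives $G=\Pi$, so $K_c(2;p)=m$.

If $w$ resolves the label $+1$ at all inputs except $u_j$, summing Eq. (4) gives

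$$m\|w\|/\sqrt S<-w^Tx(u_j)\le\sqrt m\,\|w\|.$$

Thus $S>m$. Two copies of this system, on disjoint inputs and features, have $K^*(2)=2m$ and $\mathrm{VC}(m)\le2m-2$. Taking $\epsilon=1/(2m)$ shows that the factor $16/\epsilon^2$ cannot be replaced by $o(1/\epsilon)$.

## III. Learning with Quantum Systems

For an encoded state $\hat\rho(u)$ and a measurement $\{\hat M_k\}$, we have

$$x_k(u)=\operatorname{Tr}\{\hat M_k\hat\rho(u)\},\qquad \Sigma=\operatorname{diag}(x)-xx^T.$$

Theorem 1 applies to every such device. The following examples use pure states measured in the computational basis.

### A. A Ring Encoding and the Optimal Shot Overhead

Let $K\ge3$ be odd. Encode input $j\in\{1,\dots,K\}$ as $(|j\rangle+|j+1\rangle)/\sqrt2$, with indices modulo $K$. Equation (4) becomes

$$z_j(w_j+w_{j+1})>|w_j-w_{j+1}|/\sqrt S.$$

All $K$ inputs are shattered with two shots. Indeed, an odd ring has two neighboring inputs with equal labels, so after a rotation we may assume $z_K=z_1$. Set $w_j=z_j10^{-j}$. At each input, the weight of larger magnitude has the correct sign and is at least ten times the other in magnitude. This suffices because $9/11>1/\sqrt2$.

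Now take the complex vector $v_j=(-e^{i\pi/K})^j$, which is periodic because $K$ is odd. For every input distribution,

$$v^\dagger(S'G-V)v=S'\sin^2\frac{\pi}{2K}-\cos^2\frac{\pi}{2K}.$$

When this is nonpositive, $S'G-V$ is not positive definite. Hence

$$\mathrm{VC}(2)=K,\qquad K^*(S')\le K-1\quad\text{for }S'\le\cot^2\frac{\pi}{2K}. \tag{7}$$

Taking $\epsilon=1/(K+1)$ shows that the factor $36/\epsilon^2$ in Eq. (5) cannot be replaced by $o(\epsilon^{-2})$. Disjoint copies give the same obstruction at arbitrarily large VC dimension. Up to signs, this encoding realizes the skew-symmetric $\pm1$ matrix that appears as an example in Rump's work [11].

### B. Total Capacity and Resolvable Eigentasks

Fix $t\ge1$ and put $q=1/(tS+1)$. Encode $j\in\{1,\dots,n\}$ as $\sqrt{1-q}\,|0\rangle+\sqrt q\,|j\rangle$. Under the uniform distribution, outcome $j$ alone gives $C[\mathbf 1_j]\ge1/(1+t)$.

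With $tS$ shots, Eq. (4) reads

$$z\,[w_0+q(w_j-w_0)]>q|w_j-w_0|.$$

This forces $zw_0>0$, so one readout can never resolve two opposite labels. We obtain

$$C_T(S;p)\ge\frac n{1+t},\qquad \mathrm{VC}(tS)=1. \tag{8}$$

A large REC can therefore consist almost entirely of weak eigentasks, and no constant increase in shots guarantees a large shattered set. This is why Theorem 1 is stated in terms of the cutoff count.

### C. The Role of Rare Outcomes

The upper bound in Proposition 4 needs a tail condition. Given $n$ and $\delta$, choose $\nu>0$ and $0<q\le1/2$ with $e^{-\nu}+2\nu q\le\delta$. For an integer $S\ge2\nu q^{1-n}$, set

$$x_k(u_j)=\nu q^{k-j}/S,\qquad 1\le j,k\le n.$$

Assign the remaining probability to outcome $0$, and use the states $\sum_k\sqrt{x_k(u_j)}\,|k\rangle$. The mean features span at most two dimensions, so $K^*\le2$ at every shot number.

For labels $z_k$, take $w_0=0$ and $w_k=z_k(2S)^k$. The readout has the sign attached to the largest nonzero outcome observed. At input $u_j$, outcome $j$ is missed with probability at most $e^{-\nu}$, and a larger outcome occurs with probability at most $2\nu q$. Thus $\mathrm{VC}_\delta(S)\ge n$. With sufficiently rare outcomes, a finite-shot classifier can exceed even its noiseless VC dimension.

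## IV. Generalization from Finitely Many Inputs

Take a countable input domain. Call a distribution of labeled inputs an *$S$-resolvable task* if one weight vector satisfies Eq. (4) almost surely, and assume that such a task exists.

A learner knows $x(\cdot)$, $\Sigma(\cdot)$ and $S$, and receives $N$ independent labeled inputs from an unknown $S$-resolvable task. It may use any prediction rule. Let $\mathcal E_N(S)$ be the smallest achievable worst-case expected test error.

**Corollary 5.** *In this setting, for every positive integer $N\ge K^*(S/64)$,*

$$\frac{K^*(S/64)-3}{16N}\;\le\;\mathcal E_N(S)\;\le\;\frac{2K^*(144S)}{N+1}. \tag{9}$$

*The upper bound holds for all $N$.*

Appendix E derives this from Theorem 1 and standard learning theory. The number $K$ of measured features does not appear in either bound.

## V. Discussion

The noiseless identity between regression capacity and VC dimension has a finite-shot counterpart. On the classification side, labels must exceed the noise at each input. On the regression side, one counts resolvable eigentasks and optimizes the input distribution. The two quantities then agree in the sense of Eq. (5), whatever the dependence of the covariance on the input.

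The distribution in Theorem 3 comes from the explicit iteration in Eq. (C3), which raises the weights of poorly approximated inputs. It uses only the capacities of Eq. (1) and never enumerates labelings.

Two questions remain open here. The optimal shot overhead in the lower bound of Eq. (5) lies between orders $1/\epsilon$ and $1/\epsilon^2$. Also, the learner behind Eq. (9) need not be efficient or linear. We have not shown that eigentask truncation itself attains that rate.

## Appendix A: Table of main notation

| Symbol | Meaning |
|---|---|
| $K,\ S,\ N$ | Numbers of features, shots and training inputs |
| $x_i,\ \Sigma_i$ | In the appendices, the vector $x(u_i)$ and matrix $\Sigma(u_i)$ |
| $G,\ V$ | Gram matrix and average covariance |
| $K_c(S;p)$ | Number of eigentasks with $\beta_k^2<S$ |
| $K^*(S)$ | Maximum of $K_c(S;p)$ over $p$ |
| $\mathrm{VC}(S)$ | Shattering dimension under Eq. (4) |
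| $\mathrm{VC}_\delta(S)$ | Shattering dimension at error probability $\delta$ |

Vector norms are Euclidean, matrix norms are operator norms, and $\operatorname{sgn}0=1$.

## Appendix B: From eigentasks to shattered sets

We first treat a distribution with as many resolvable eigentasks as inputs. We then extract such a distribution from an arbitrary one.

### 1. Fully resolved input sets

**Lemma B1.** *If $p$ is supported on $n$ inputs and $K_c(S;p)\ge n$, then these inputs are shattered with $S$ shots.*

*Proof.* This is a small-gain argument of the kind used in robust control [10]. By compactness, there are an $n$-dimensional subspace $\mathcal W$ and a number $0<q<1$ such that $G$ is positive definite on $\mathcal W$ and

$$w^TVw\le q^2S\,w^TGw\qquad(w\in\mathcal W).$$

The map $w\mapsto(\sqrt{p_i}\,w^Tx_i)_i$ is therefore a bijection from $\mathcal W$ to $\mathbb R^n$. Call its inverse $W$, and put $B_i=\sqrt{p_i/S}\,\Sigma_i^{1/2}W$. Then $\sum_i\|B_iv\|^2\le q^2\|v\|^2$.

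For any labeling $z$, the map

$$v\mapsto\big(z_i(1+\|B_iv\|)\big)_{i=1}^n$$

is a contraction of $\mathbb R^n$. Its fixed point satisfies $z_iv_i>\|B_iv\|$ for all $i$. Thus $w=Wv$ satisfies Eq. (4) at every input. ∎

### 2. Selecting the inputs: proof of Theorem 2

We use the barrier method of Ref. [14]. The lower barrier is that of Spielman and Srivastava [15], and the upper barrier for summands of arbitrary rank is from Ref. [16]. Youssef [17] combined two barriers for column selection. Here one barrier acts on the signal and the other on the noise.

Let the columns of $R$ be the coefficient vectors of $m$ normalized eigentasks with $\beta_k^2<S$. Define $v(u)=R^Tx(u)$ and $\Xi(u)=R^T\Sigma(u)R/S$. Then

$$\mathbb E_u[vv^T]=I,\qquad \mathbb E_u[\Xi]\preceq I.$$

Set

$$s=\sqrt{n/m},\qquad h=\frac1{ms},\qquad a_k=1-kh,\qquad b_k=\frac{1+s}{1-s}(1+kh).$$

Note that $a_n=1-s>0$. We choose inputs $u_i$ and weights $t_i>0$ successively, and write

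$$G_k=\sum_{i\le k}t_iv(u_i)v(u_i)^T,\qquad V_k=\sum_{i\le k}t_i\Xi(u_i).$$

We maintain two conditions:

1. $G_k$ has rank $k$, its nonzero eigenvalues exceed $a_k$, and $\operatorname{Tr}(G_k-a_kI)^{-1}\le-m$.
2. $V_k\prec b_kI$ and $\operatorname{Tr}(b_kI-V_k)^{-1}\le m/b_0$.

Both hold for $k=0$. Suppose they hold for some $k<n$.

*Signal estimate.* Write $a=a_k$, $a'=a_{k+1}$ and $M=(G_k-a'I)^{-1}$. If $\alpha_j$ are the eigenvalues of $G_k$, put

$$\Delta=\operatorname{Tr}(G_k-aI)^{-1}-\operatorname{Tr}M=\sum_j\frac h{(\alpha_j-a)(\alpha_j-a')}.$$

Every summand is positive. The zero eigenvalues contribute

$$\Delta_0=\frac{(m-k)h}{aa'}>\frac1{a'},$$

where we used $mh>1$. For a nonzero eigenvalue, $(\alpha_j-a')^{-2}\le[(\alpha_j-a)(\alpha_j-a')]^{-1}$. For a zero eigenvalue, $a'^{-2}=1/(aa')+h/(aa'^2)$. Summing gives

$$\operatorname{Tr}M^2\le\frac\Delta h+\frac{\Delta_0}{a'}\le\Delta\Big(\frac1h+\frac1{a'}\Big).$$

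The function $L(u)=-v^TMv-v^TM^2v/\Delta$ therefore satisfies

$$\mathbb E_u[L]\ge m+\Delta-\frac1h-\frac1{a'}>m(1-s). \tag{B1}$$

*Noise estimate.* Put $H=(b_{k+1}I-V_k)^{-1}$ and

$$\Delta'=\operatorname{Tr}(b_kI-V_k)^{-1}-\operatorname{Tr}H\ge b_0h\operatorname{Tr}H^2>0.$$

The nonnegative function $U(u)=\operatorname{Tr}(H\Xi)+\operatorname{Tr}(H^2\Xi)/\Delta'$ satisfies

$$\mathbb E_u[U]\le\frac m{b_0}+\frac1{b_0h}=m(1-s). \tag{B2}$$

By Eqs. (B1) and (B2), there are an input $u$ and a weight $t>0$ with $U(u)<1/t<L(u)$. We select this pair.

*Signal update.* The inequality $1/t<L(u)$ says that

$$1/t+v^TMv<-v^TM^2v/\Delta\le0.$$

By the matrix determinant lemma, adding $tvv^T$ reverses the sign of $\det(G_k-a'I)$. By interlacing, exactly one more eigenvalue now exceeds $a'$. The rank is at most $k+1$, so the rank and eigenvalue requirements hold. The Sherman–Morrison formula gives

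$$\operatorname{Tr}(G_{k+1}-a'I)^{-1}=\operatorname{Tr}M-\frac{v^TM^2v}{1/t+v^TMv}\le\operatorname{Tr}M+\Delta\le-m.$$

*Noise update.* Put $Y=tH^{1/2}\Xi H^{1/2}\succeq0$ and $\tau=\operatorname{Tr}Y\le tU(u)<1$. Then

$$b_{k+1}I-V_{k+1}=H^{-1/2}(I-Y)H^{-1/2}\succ0.$$

Using $(I-Y)^{-1}\preceq I+Y/(1-\tau)$ and $tU(u)<1$, we find

$$\operatorname{Tr}(b_{k+1}I-V_{k+1})^{-1}\le\operatorname{Tr}H+\frac{t\operatorname{Tr}(H^2\Xi)}{1-\tau}\le\operatorname{Tr}H+\Delta'\le\frac m{b_0}.$$

This completes the induction.

The selected inputs are distinct because $G_n$ has rank $n$. Every nonzero $w$ in the range of $G_n$ satisfies

$$w^TV_nw<\frac{b_n}{a_n}\,w^TG_nw,\qquad \frac{b_n}{a_n}=\Big(\frac{1+s}{1-s}\Big)^2=\frac{S'}S.$$

The distribution proportional to $(t_i)$ thus has $n$ resolvable eigentasks at $S'$ shots. Lemma B1 proves Theorem 2. ∎

## Appendix C: From shattered sets to eigentasks

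Without noise, a linear dependence among the mean features prevents shattering, because the signs of its coefficients form an impossible labeling. With noise, we need an approximate dependence in which the noise term at each input is small compared with the coefficient of *that same input*. The following lemma provides this coordinatewise control.

### 1. A plank lemma with variable widths

**Lemma C1.** *Let $f_1,\dots,f_n\in\mathbb R^r$, and let $A_1,\dots,A_n$ be real matrices with $r$ columns. Suppose that, for some $\Lambda>0$,*

$$\sum_i(f_if_i^T+A_i^TA_i)\preceq\Lambda I.$$

*Then there is a unit vector $g$ such that*

$$\|f_i\|^2\,\|A_ig\|\le3\Lambda\,|f_i^Tg|\qquad\text{for every }i.$$

The idea of maximizing a quadratic form and reversing one sign comes from Bang's solution of the plank problem [18]. Here the widths $\|A_ig\|$ depend on the vector being sought.

*Proof.* Rescale so that $\Lambda=1$. For vectors $b_i$ of norm at most one, put

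$$a_i=A_i^Tb_i,\qquad M_i=f_ia_i^T+a_if_i^T,\qquad M(b)=\sum_iM_i.$$

Let $\omega$ be the maximum of $g^TM(b)g$ over all such $b$ and all unit vectors $g$. Since

$$|g^TM(b)g|\le\sum_i2|f_i^Tg|\,\|A_ig\|\le1,$$

we have $0\le\omega\le1$. Because $M(-b)=-M(b)$, every admissible $b$ satisfies $\|M(b)\|\le\omega$.

Take a maximizing $g$. We may choose the maximizing vectors as

$$b_i=\operatorname{sgn}(f_i^Tg)\,\frac{A_ig}{\|A_ig\|},$$

with $b_i=0$ when $A_ig=0$. Maximality in $g$ gives $M(b)g=\omega g$.

Fix $j$, and write $\lambda=f_j^Tg$ and $\gamma=a_j^Tg$. Then $|\gamma|=\|A_jg\|$ and $\lambda\gamma\ge0$. Reversing $b_j$ replaces $M(b)$ by $M(b)-2M_j$, so $\|\omega g-2M_jg\|\le\omega$. Expanding the square gives

$$\|\gamma f_j+\lambda a_j\|^2=\|M_jg\|^2\le\omega\,g^TM_jg\le2\lambda\gamma.$$

Setting the other $b_i$ to zero shows that $\|M_j\|\le1$. The matrix $M_j$ has at most one positive and at most one negative eigenvalue. Hence $|2f_j^Ta_j|=|\operatorname{Tr}M_j|\le1$, and

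$$\gamma^2\|f_j\|^2\le2\lambda\gamma-2\lambda\gamma\,f_j^Ta_j\le3\lambda\gamma.$$

Dividing by $|\gamma|$ proves the claim, which is trivial if $\gamma=0$. ∎

### 2. Balancing the input distribution

We now prove Theorem 3. For each labeling $z$, fix weights $w^z$ that resolve it. There are finitely many labelings, so we may scale the weights until all margins $\mu_i^z=z_i(w^z)^Tx_i$ lie in an interval $[1,\mu]$.

The inequalities (4) are strict, so they survive the addition of a sufficiently small multiple of $I$ to every $\Sigma_i$. This addition can only lower the capacities in Eq. (1). To prove the bounds on $C[\mathbf 1_{u_i}]$, we may therefore assume $\Sigma_i\succ0$. Fix $0<q<1$ such that

$$\|\Sigma_i^{1/2}w^z\|\le q\sqrt S\,\mu_i^z\qquad\text{for all }i,z. \tag{C1}$$

We work with unnormalized weights $p\in(0,\infty)^n$, since a common factor does not affect capacities. Define

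$$F_i(p)=\min_w\sum_jp_j\Big[(\delta_{ij}-w^Tx_j)^2+\frac{w^T\Sigma_jw}{S'}\Big].$$

Each $F_i$ is nondecreasing in every $p_j$. Let $X$ have rows $\sqrt{p_i}\,x_i^T$, and put

$$V=\sum_ip_i\Sigma_i,\qquad P=(I+S'XV^{-1}X^T)^{-1}.$$

The Woodbury identity gives $P=I-X(X^TX+V/S')^{-1}X^T$. Solving the least-squares problem therefore yields

$$1-C[\mathbf 1_{u_i}]=F_i(p)/p_i=P_{ii}. \tag{C2}$$

In particular, $F$ is continuous. Consider the iteration

$$p_i^{(0)}=1,\qquad p_i^{(t+1)}=1+F_i(p^{(t)})/\eta. \tag{C3}$$

It has the form of the power-control iterations of Yates [19]. Since $p^{(1)}\ge p^{(0)}$, monotonicity of $F$ makes the sequence nondecreasing. If the sequence is bounded, its limit satisfies

$$P_{ii}=\eta(1-1/p_i)<\eta,$$

which is the required capacity bound.

### 3. Boundedness of the iteration

Choose $0<\theta<1$ so small that $q(1+\theta^2)\le(1-\theta)^2$. Fix $t$, and write $p=p^{(t)}$. Call an index $i$ *heavy* if $p_i\ge1/\theta$. Since $p\le p^{(t+1)}$, every heavy index satisfies

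$$P_{ii}\ge\eta(1-1/p_i)\ge\eta(1-\theta). \tag{C4}$$

It is enough to bound $p_j$ for an arbitrary heavy index $j$. Define

$$f_i=P^{1/2}e_i,\qquad A_i=\sqrt{S'p_i}\,\Sigma_i^{1/2}V^{-1}X^TP^{1/2}.$$

Then $\|f_i\|^2=P_{ii}$, and

$$\sum_if_if_i^T=P,\qquad \sum_iA_i^TA_i=P^{1/2}(P^{-1}-I)P^{1/2}=I-P.$$

Apply Lemma C1 with $\Lambda=1+\theta^2$, after replacing the map $A_j$ by $g\mapsto(A_jg,\theta g)$. Let $g$ be the resulting unit vector, and put

$$\lambda=P^{1/2}g,\qquad c=\frac{3(1+\theta^2)}{\eta(1-\theta)}.$$

By Eq. (C4), the original matrices $A_i$ satisfy

$$\|A_ig\|\le c|\lambda_i|\quad(i\text{ heavy}),\qquad |\lambda_j|\ge\theta/c. \tag{C5}$$

We also have $\|A_ig\|\le1$ for every $i$.

For any $w$, both sides of the following identity equal $g^TP^{1/2}Xw$:

$$\sum_i\sqrt{p_i}\,\lambda_i\,w^Tx_i=\frac1{\sqrt{S'}}\sum_i\sqrt{p_i}\,(A_ig)^T\Sigma_i^{1/2}w.$$

Choose $z_i=\operatorname{sgn}\lambda_i$ and $w=w^z$. Using Eq. (C1), Cauchy–Schwarz and $\sqrt{S/S'}=\eta/3$, we obtain

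$$\sum_i\sqrt{p_i}\,\mu_i^z\Big(|\lambda_i|-\frac{q\eta}3\|A_ig\|\Big)\le0. \tag{C6}$$

Our choice of $\theta$ gives $q\eta c/3\le1-\theta$. By Eq. (C5), every heavy term in Eq. (C6) is therefore nonnegative, and the term $j$ is at least $\sqrt{p_j}\,\theta^2/c$. Every remaining term is at least $-\mu/\sqrt\theta$. It follows that

$$\sqrt{p_j}\le cn\mu\,\theta^{-5/2}.$$

The right-hand side does not depend on $t$. The iteration converges, and its normalized limit satisfies $C[\mathbf 1_{u_i}]>1-\eta$ for all $i$.

The indicators form an orthogonal basis of $L^2(p)$, so $C_T(S';p)>(1-\eta)n$. At most $n$ terms of Eq. (2) are nonzero, and each term with $\beta_k^2\ge S'$ is at most $1/2$. Hence $C_T\le(n+K_c)/2$, which gives $K_c(S';p)>(1-2\eta)n$. This proves Theorem 3. ∎

## Appendix D: Error probabilities

We prove Proposition 4. Let $z\,w^T\bar X(u)$ have mean $\mu$ and standard deviation $\sigma$. If the label is resolved with $\delta S$ shots, then $\mu>\sigma/\sqrt\delta$. Chebyshev's inequality bounds the error probability by $\delta$, which proves the first claim.

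For the second claim, we show that an error probability below $1/(16\kappa)$ forces $\mu>\sigma/(4\sqrt\kappa)$, which is Eq. (4) with $16\kappa S$ shots. The case $\sigma=0$ is immediate. Otherwise, write the output as $\mu+\sigma Z$, and let $Z_-=\max(-Z,0)$. Hölder's inequality gives

$$1=\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}\kappa^{1/3}.$$

Thus $\mathbb EZ_-=\mathbb E|Z|/2\ge1/(2\sqrt\kappa)$. The Paley–Zygmund inequality now gives

$$\Pr\Big[Z\le-\frac1{4\sqrt\kappa}\Big]\ge\frac{(\mathbb EZ_-)^2}{4\,\mathbb EZ_-^2}\ge\frac1{16\kappa}.$$

If $\mu\le\sigma/(4\sqrt\kappa)$, the classifier errs on this event. The second claim follows.

Gaussian variables have kurtosis $3$. For multinomial sampling, let $\xi$ be the centered single-shot readout. Each possible outcome has probability at least $1/S$, so $\xi^2\le S\,\mathbb E\xi^2$ almost surely. The kurtosis $\kappa_1$ of $\xi$ is therefore at most $S$, and the $S$-shot mean has kurtosis $3+(\kappa_1-3)/S\le4$.

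For independent Poisson counts, let $\nu_k$ be the expected total count in detector $k$. Each $\nu_k$ is zero or at least one. The fourth cumulant of the weighted count is then

$$\sum_kw_k^4\nu_k\le\Big(\sum_kw_k^2\nu_k\Big)^2,$$

so the kurtosis is again at most $4$. ∎

## Appendix E: Generalization error

We use the following theorem of Haussler, Littlestone and Warmuth [20]. Let $T$ be finite, and let $\mathcal H\subseteq\{\pm1\}^T$ have VC dimension at most $d$. Join two elements of $\mathcal H$ when they differ in exactly one coordinate. The edges of this graph can be oriented so that every out-degree is at most $d$. Its application to classifiers that are undefined at some inputs follows Ref. [21].

Let $T$ contain the training inputs and the test input. Let $\mathcal H$ consist of the labelings that can be resolved on all of $T$, so that we may take $d=\mathrm{VC}(S)$. Fix an orientation that depends only on $T$.

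At most two elements of $\mathcal H$ agree with the training labels. If there is one, predict according to it. If there are two, use the head of the edge joining them. An error then corresponds to an edge leaving the true labeling, so at most $d$ of the $N+1$ choices of held-out example produce an error. By exchangeability,

$$\mathcal E_N(S)\le \mathrm{VC}(S)/(N+1).$$

Theorem 1 with $\epsilon=1/2$ gives the upper bound in Eq. (9).

For the lower bound, the same theorem supplies a shattered set of size $n=\lfloor K^*(S/64)/2\rfloor$. The claim is trivial if $n\le1$. Otherwise, give mass $1/N$ to each of $n-1$ of these inputs and the remaining mass to the last. Choose their labels independently and uniformly. Every resulting task is $S$-resolvable, and any learner errs with probability $1/2$ on an unseen input. Therefore

$$\mathcal E_N(S)\ge\frac{n-1}{2N}\Big(1-\frac1N\Big)^N\ge\frac{n-1}{8N}\ge\frac{K^*(S/64)-3}{16N}.$$

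This proves Corollary 5. ∎
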